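# EXACT RISK OF PREDICTION IN LINEAR REGRESSION WITH INFINITELY MANY PARAMETERS AND AN ARBITRARY PARAMETER SET

Claude

*Autonomous unpublished manuscript*

We study prediction in linear regression with infinitely many Gaussian regressors. The parameter set is a compact subset of $\ell_2$ restricted only in size, and the errors may have infinite Fisher information. We determine, to first order, all attainable risk functions: they are obtained from risk bounds in the Gaussian sequence model by an equal-area rule. As an application we find the exact minimax constant on high-dimensional $\ell_p$ balls, including the noiseless case. For $p=1$ the noiseless constant is one quarter of that of $\ell_1$ minimization. The proofs rest on a formula for mutual information that needs no product structure in the prior.

*AMS subject classifications.* 62C20, 62G20, 62J05.

*Key words and phrases.* Linear regression with infinitely many parameters, exact minimax risk, sequence model, nonregular errors, compressed sensing.

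## 1. Introduction

This paper deals with the model
$$y=\sum_{k=1}^\infty\theta_kx_k+\varepsilon,\tag{1}$$
in which $\theta\in\ell_2$ is unknown, $x=(x_1,x_2,\dots)$ is a sequence of random regressors and $\varepsilon$ is a centered error. The sample $\mathcal U_n$ consists of $n$ independent copies of $(y,x)$. A predictor $\hat y$ is a function of $\mathcal U_n$ and of a fresh sequence $x$. Its risk in excess of the error variance, and the minimax risk on a set $\Theta$, are
$$\mathcal R_n[\hat y;\theta]=\mathbb E(\hat y-\theta\cdot x)^2,\qquad \mathcal R_n^*(\Theta)=\inf_{\hat y}\sup_{\theta\in\Theta}\mathcal R_n[\hat y;\theta].$$

The model goes back to Shibata (1981) and Breiman and Freedman (1983). Goldenshluger and Tsybakov (2001, 2003) treated Gaussian errors and ellipsoids. They reduced (1) to a perturbed version of the sequence model
$$z_k=\theta_k+t^{-1/2}\xi_k,\qquad \xi_k\ \text{i.i.d. }\mathcal N(0,1),\tag{2}$$
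with precision $t=n/\sigma^2$, and attained the constant of Pinsker (1980) adaptively for smoothness above $1/2$. Exact risks are also known for Euclidean spheres [Dicker (2016)] and for an unrestricted finite-dimensional parameter [Mourtada (2022)]. Pathak, Wainwright and Xiao (2024) handle general ellipsoids up to a constant factor. On $\ell_p$ balls, Raskutti, Wainwright and Yu (2011) give minimax rates, and Donoho, Johnstone, Maleki and Montanari (2011) give the exact maximal risk of the Lasso and of $\ell_1$ minimization. For nonregular errors in finite dimension, Compton and Schramm (2026) obtain rates up to logarithms.

These results leave open whether (2) determines the risk in (1) on a general set. There is a natural guess. Let $J(r)$ be the Fisher information for location of $\varepsilon+\sqrt rZ$, where $Z$ is an independent standard normal variable; cf. Bean, Bickel, El Karoui and Yu (2013). An estimate with squared error $r$ leaves residuals with this distribution. One therefore expects the minimax risk to solve
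$$r=S(nJ(r)),\tag{3}$$
where $S(t)$ is the minimax risk on $\Theta$ in (2).

We show that (2) does determine the risk in (1), but that (3) is false in general. The correct rule compares two areas and involves the sequence model at all precisions above $nJ(r)$. It needs no convexity or symmetry. It also holds pointwise in $\theta$, so it transfers oracle inequalities as well as minimax bounds.

For Bayes risks with i.i.d. coefficients and dimension proportional to $n$, the corresponding variational formula was predicted by Tanaka (2002) and proved by Reeves and Pfister (2019) and, for general error laws, by Barbier et al. (2019). Versions for dependent coefficients were proposed by Reeves (2017) and proved for certain two-layer priors by Gabrié et al. (2018). Equal-area rules are familiar in coding theory [Méasson, Montanari and Urbanke (2008)]. We borrow the idea of adding one observation at a time from Reeves and Pfister, and the adaptive path from Barbier and Macris (2019).

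Our main step is to show that every bounded prior on $\ell_2$ contains a sizable piece on which the formula holds. The remainder is small relative to the effective dimension, which may be far below $n$. We then combine the pieces into one frequentist procedure. The regressors must be Gaussian and the error law known, and the procedure is not computationally efficient.

Section 2 defines the rule and states the results. Section 3 presents the tools, and Section 4 contains the main proofs. Two auxiliary lemmas are proved in the Appendix.

## 2. The equal-area rule

The function $J$ is continuous and strictly decreasing, and $J(r)\le1/r$. Denote the inverse of $nJ$ by
$$g_n(t)=\inf\{r>0:\ nJ(r)\le t\},\qquad t>0.$$
A *curve* is a nonincreasing function $m:(0,\infty)\to[0,\infty)$. Call $r>0$ *stable* for $m$ if
$$\int_{nJ(r)}^Tm(t)\,dt\ \ge\ \int_{nJ(r)}^Tg_n(t)\,dt\qquad\text{for all }T>nJ(r).\tag{4}$$
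Let $\Gamma_n[m]$ be the supremum of the stable values, or zero if there are none. Here $n$ may be any positive number. Equation (3) corresponds to imposing (4) only as $T\downarrow nJ(r)$.

The set $\Theta$ and the law of $\varepsilon$ may depend on $n$. The assumptions involve a rate $\rho^2=\rho_n^2$ and an effective dimension $d=d_n$. Let $H(u)$ be the logarithm of the smallest cardinality of a $u$-net in $\Theta$.

**ASSUMPTION 1.** The $x_k$ are i.i.d. $\mathcal N(0,1)$. The error is independent of them and has a known law with mean zero and finite variance.

**ASSUMPTION 2.** We have $d/\ln n\to\infty$. For some $c_0>0$, $nrJ(r)\ge c_0d$ whenever $r\ge\rho^2$. Moreover,
$$\lim_{a\downarrow0}\limsup_{n\to\infty}\frac nd\int_0^{a\rho^2}J(r)\,dr=0.$$

**ASSUMPTION 3.** The set $\Theta\subset\ell_2$ is compact, its diameter is at most $n^C\rho$ for some $C$, and
$$\lim_{M\to\infty}\limsup_{n\to\infty}H(M\rho)/d=0.$$

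For example, take a fixed compact set with $H(u)=O(u^{-1/\beta})$, $\beta>0$, and a fixed error law with $rJ(r)\asymp r^{\alpha/2}$ as $r\to0$, where $0<\alpha\le2$. Finite Fisher information gives $\alpha=2$, and uniform errors give $\alpha=1$. Assumptions 2 and 3 then hold with $\rho^2=n^{-2\beta/(1+\alpha\beta)}$ and $d=\rho^{-1/\beta}$. For Gaussian errors of fixed positive variance they also hold, with $\rho=1$ and $d=n$, for every sequence of compact subsets of the unit ball.

The first theorem gives the lower bound, and the second shows that it is attained. All remainders are uniform in $\theta\in\Theta$.

**THEOREM 1.** *Let Assumptions 1–3 hold and let $\delta\in(0,1)$. For any sequence of predictors $\hat y$ there are estimators $\hat\theta_t$ in (2) and curves $m_\theta$ such that*
$$\mathbb E\|\hat\theta_t-\theta\|^2\le m_\theta(t),\qquad t>0,\ \theta\in\Theta,\tag{5}$$
*and*
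$$\mathcal R_n[\hat y;\theta]\ge\Gamma_{(1+\delta)n}[m_\theta]-o(\rho^2).$$

**THEOREM 2.** *Let Assumptions 1–3 hold and let $\delta\in(0,1)$. Suppose that curves $m_\theta$ and estimators $\hat\theta_t$ satisfy $\mathbb E\|\hat\theta_t-\theta\|^2\le m_\theta(t)+o(\rho^2)$ at $t=ud/\rho^2$, for each fixed $u>0$. Then there are predictors $\hat y^*$ with*
$$\mathcal R_n[\hat y^*;\theta]\le\Gamma_{(1-\delta)n}[m_\theta]+o(\rho^2).$$

Put $r_n(\Theta)=\inf\sup_{\theta\in\Theta}\Gamma_n[m_\theta]$, where the infimum is over all families of curves satisfying (5) for some estimators.

**COROLLARY 1.** *Under Assumptions 1–3, for every $\delta\in(0,1)$,*
$$r_{(1+\delta)n}(\Theta)-o(\rho^2)\le\mathcal R_n^*(\Theta)\le r_{(1-\delta)n}(\Theta)+o(\rho^2).$$
*Suppose in addition that $\Theta$ is convex, that $\rho\to0$, and that the error law is fixed, with $J$ regularly varying at zero with index greater than $-1$. Then $\mathcal R_n^*(\Theta)=r_n(\Theta)+o(\rho^2)$.*

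**REMARK.** Let $\varepsilon$ have a fixed law with finite Fisher information $I$. Then $m(nI)\le\Gamma_n[m]$. If $\Gamma_n[m]\to0$, then also $\Gamma_n[m]\le m((1-\delta)nI)$ for large $n$. The rule thus reduces to the sequence model with precision $nI$. In particular, it gives Pinsker's constant on Sobolev ellipsoids of every positive smoothness.

We now evaluate the rule on a set where it differs from (3). Fix $0<p<2$, put $q=1-p/2$, and let
$$\Theta_p=\Big\{\theta:\ \sum_{k\le N}|\theta_k|^p\le L^p,\quad\theta_k=0\text{ for }k>N\Big\},$$
where $N$ and $L$ may depend on $n$.

**THEOREM 3.** *Let Assumptions 1 and 2 hold. Suppose that $\Lambda=2\ln(N/d)\to\infty$, $\Lambda=o(d)$ and $L^p\Lambda^q\asymp\rho^pd^q$. Then $\mathcal R_n^*(\Theta_p)=r^*(1+o(1))$, where*
$$\int_0^{r^*}(nJ(u))^q\,du=L^p\Lambda^q.\tag{6}$$

In this range $S(t)\sim L^p(\Lambda/t)^q$ [Donoho and Johnstone (1994)]. Equation (3) would therefore replace the integral in (6) by $r^*(nJ(r^*))^q$. The next theorem includes noiseless observations, which Assumption 2 excludes.

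**THEOREM 4.** *Let Assumption 1 hold with $\varepsilon\sim\mathcal N(0,\sigma^2)$. Let $N/n\to\infty$ and $\ln N=o(n)$, and put*
$$\rho^2=L^2\Big(\frac{2\ln(N/n)}n\Big)^{2/p-1}.$$
*If $0\le\sigma=O(\rho)$, then*
$$\mathcal R_n^*(\Theta_p)=\Big[\Big(\sigma^p+\frac p2\rho^p\Big)^{2/p}-\sigma^2\Big](1+o(1)).$$
*In particular, the noiseless minimax risk on the unit $\ell_1$ ball is asymptotic to $\ln(N/n)/(2n)$.*

For $\sigma=0$ and $p\le1$, Donoho et al. (2011) found that $\ell_1$ minimization has maximal risk $\rho^2(1+o(1))$, when first $n,N\to\infty$ proportionally and then $n/N\to0$. The minimax constant is smaller by the factor $(p/2)^{2/p}$.

## 3. The main tools

An estimator $\hat\theta$ gives the predictor $\hat\theta\cdot x$, with risk $\mathbb E\|\hat\theta-\theta\|^2$. Conversely, by Bessel's inequality, $\hat\theta_k=\mathbb E(\hat yx_k\mid\mathcal U_n)$ has risk at most $\mathcal R_n[\hat y;\theta]$. We therefore work with estimators. They may be randomized, since the loss is convex.

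We write $I(\cdot\,;\cdot)$ for mutual information, $h$ for differential entropy, and $\operatorname{mmse}(\theta\mid D)=\mathbb E\|\theta-\mathbb E(\theta\mid D)\|^2$.

### 3.1. Variational form of the rule

Divide $y$ by $\rho$, so that from now on $\rho=1$. Measure precision in units of $d$, so that (2) becomes $z_t=\theta+(td)^{-1/2}\xi$. Put
$$j(r)=\frac ndJ(r),\qquad G(r)=\int_0^rj(u)\,du.$$
Let $g$ be the inverse of $j$, and write $\Gamma$ for $\Gamma_n$ in these units. By Assumption 2, $j(r)$ and $G(r)$ are $O(1)$ for each fixed $r>0$, and
$$j(r)\ge\frac{c_0}{\max(r,1)},\qquad\lim_{a\downarrow0}\limsup_nG(a)=0.\tag{7}$$
Definition (4) shows that $\Gamma[m]$ is nondecreasing in $m$, and that
$$r\text{ stable}\ \Longrightarrow\ r\le m(j(r)+),\qquad\qquad\Gamma_{\kappa n}[m]=\Gamma[m(\kappa\,\cdot)].\tag{8}$$
For $s>0$ define
$$\Gamma^s[m]=\frac1s\int_0^s\Gamma[m(u+\cdot)]\,du.$$
Then $\Gamma[m(s+\cdot)]\le\Gamma^s[m]\le\Gamma[m]$.

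**LEMMA 1.** *For a curve $m\le A$ put*
$$\Psi(\tau)=\max_{0\le r\le A}\{G(r)-\tau r\},\qquad W(s)=\inf_{\tau\ge0}\Big\{\int_0^{s+\tau}m+\Psi(\tau)\Big\}.$$
*Then $W(s)-W(0)=s\Gamma^s[m]$. For any bounded curves $m,m'$ and any $a>0$,*
$$\Gamma^s[m]\le\Gamma^s[m']+\frac1s\Big(\int_0^{s+j(a)}(m-m')_++G(a)\Big).\tag{9}$$

**PROOF.** Note that $\Psi(\tau)=\int_\tau^\infty\min(g,A)$. We claim that
$$s\Gamma[m(s+\cdot)]\le W(s)-W(0)\le s\Gamma[m].\tag{10}$$

The function minimized in $W(0)$ is nonincreasing on $[0,j(A)]$, so it has a minimizer $\tau\in[j(A),\infty]$. If $\tau=\infty$, then $W(s)\le W(0)$. Otherwise $r=g(\tau)$ is zero or stable. Also $m(\tau+)\le r$: this is trivial if $\tau=j(A)$, and follows from minimality on the left if $\tau>j(A)$. Using the same $\tau$ in $W(s)$ gives the upper bound in (10).

If $r$ is stable for $m(s+\cdot)$, then $W(s)$ is attained at some $\tau\le j(r)$. By (8), $m\ge r$ on $(\tau,\tau+s)$. Using this $\tau$ in $W(0)$ gives the lower bound.

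Applying (10) to shifts of $m$ and passing to Riemann sums proves the identity. Finally, $\Psi(j(a))\le G(a)$, so restricting $\tau$ to $[0,j(a)]$ raises $W$ by at most $G(a)$. Comparing the functions $W$ for $m'$ and $\max(m,m')$ gives (9). □

### 3.2. Smoothing the errors

Let $\varepsilon'=\varepsilon+\sqrt a(Z_1+Z_2)$, where $Z_1$ is standard normal, $Z_2$ has density $e^{-|u|}/2$, and all terms are independent. The density $f$ of $\varepsilon'$ and its Fisher information $I_f$ satisfy
$$|f'/f|\le a^{-1/2},\qquad nI_f\le d\,j(a),\qquad\big\|\sqrt{f(\cdot+w)}-\sqrt f\big\|_2^2\le w^2I_f/4.\tag{11}$$
Put $G_a(r)=(2n/d)[h(\varepsilon'+\sqrt rZ)-h(\varepsilon')]$. By de Bruijn's identity, $G_a$ is concave and $0\le G_a'\le j(a)$.

**LEMMA 2.** (i) *For large $n$, $\varepsilon$ has a density. For any prior, replacing $\varepsilon$ by $\varepsilon'$ changes $(2/d)I(\theta;\mathcal U_n,z_s)$ by at most $5G(a)$. Also $|G_a-G|\le5G(a)$.*

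(ii) *If $(w,w')$ is independent of $\varepsilon'$, then*
$$|h(\varepsilon'+w)-h(\varepsilon'+w')|\le C_aI_f\big(1+\|w\|_{L^4}^2+\|w'\|_{L^4}^2\big)\|w-w'\|_{L^2}.$$

Here and below, $z_s$ is independent of the regression sample given $\theta$. The proof is in the Appendix. Since $\varepsilon$ has a density, the law of the sample is continuous in $\theta$ in total variation. Hence bounded estimators have continuous risk functions.

### 3.3. An information formula for general priors

Consider priors $\pi=\pi_n$ supported in balls of squared diameter at most a constant $A$. Let $D_{k,s}$ consist of $z_s$ and $k\le n$ regression observations with errors $\varepsilon'$. Define the information density
$$i_{k,s}=\ln\frac{dP_\theta}{dP_\pi}(D_{k,s}),$$
where $P_\pi$ is the marginal law of the data. Call the sequence of priors *homogeneous* if, for every $a\in\{1,\frac12,\frac13,\dots\}$ and every $T$,
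$$\sup_{k\le n,\ s\le T}\mathbb E|i_{k,s}-\mathbb Ei_{k,s}|=o(d).$$

**LEMMA 3.** (i) *For fixed $a$ and $T$, $\operatorname{Var}(i_{k,s}\mid\theta)=O(d)$ uniformly in $\theta$, $k\le n$ and $s\le T$.*

(ii) *For any sequence of priors as above there are sets $E_n$ with $\pi_n(E_n)\ge1/d$ such that $\pi_n(\cdot\mid E_n)$ is homogeneous.*

Write $m_\pi(t)=\operatorname{mmse}(\theta\mid z_t)$.

**LEMMA 4.** *For homogeneous priors and fixed $s,T>0$,*
$$\frac2dI(\theta;z_s\mid\mathcal U_n)=s\Gamma^s[m_\pi]+o(1),\tag{12}$$
$$\int_0^T\mathbb E\Big|\,\|\theta-\mathbb E(\theta\mid z_t)\|^2-m_\pi(t)\Big|\,dt\to0.\tag{13}$$

Both lemmas are proved in Section 4. We use the identity of Guo, Shamai and Verdú (2005): if $D$ is independent of the sequence observations given $\theta$, then
$$\frac2dI(\theta;z_s\mid D)=\int_0^s\operatorname{mmse}(\theta\mid D,z_u)\,du.\tag{14}$$
Together with (12), it gives
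$$\operatorname{mmse}(\theta\mid\mathcal U_n,z_s)-o(1)\le\Gamma^s[m_\pi]\le\operatorname{mmse}(\theta\mid\mathcal U_n)+o(1).\tag{15}$$
The sequence in Lemma 3(ii) is arbitrary. Thus, for any prescribed accuracy and all large $n$, *every* prior has a piece of mass at least $1/d$ on which (13) and (15) hold with that accuracy.

### 3.4. Selection and covering

Given a list of $Q$ points independent of $z_t$, let $\hat c$ maximize the likelihood of $z_t$ on the list, and let $c^*$ be the point nearest to $\theta$. Then $\|\hat c-\theta\|^2-\|c^*-\theta\|^2\le2(td)^{-1/2}\xi\cdot(\hat c-c^*)$. Dividing by $\|\hat c-\theta\|+\|c^*-\theta\|$ and bounding a Gaussian maximum gives
$$(\mathbb E\|\hat c-\theta\|^2)^{1/2}\le(\mathbb E\|c^*-\theta\|^2)^{1/2}+C\sqrt{\frac{\ln(Q+1)}{td}}.\tag{16}$$
The regression analogue is proved in the Appendix.

**LEMMA 5.** *For $\delta,\eta\in(0,1]$ there is $\gamma=\gamma(\delta,\eta,c_0)>0$ such that the following holds for each fixed $A\ge1$ and large $n$. Let a list of at most $e^{\gamma d}$ points satisfy $\|c^*-\theta\|^2\le A$. From $\lfloor\delta n\rfloor$ new observations one can select a member $\hat c$ with*
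$$\|\hat c-\theta\|\le\|c^*-\theta\|+\eta\sqrt A$$
*with probability at least $1-e^{-\gamma d}$.*

**LEMMA 6.** *Consider a family of open subsets of a compact metric space. Suppose that every prior gives mass at least $b>0$ to some member. Then there is a random member $U$, taking finitely many values, with $\mathbb P(\theta\in U)\ge b/2$ for every $\theta$.*

**PROOF.** The function $\mathbb E\,\pi(U)$ is linear in $\pi$ and in the law of $U$. It is lower semicontinuous in $\pi$, which ranges over a compact convex set. By the minimax theorem of Fan (1953), the minimum over $\pi$ and the supremum over laws of $U$ can be interchanged. □

## 4. Proofs

In the setting of Section 3.3, put
$$V=\theta-\mathbb E(\theta\mid D_{k,s}),\qquad R(k,s)=\mathbb E\|V\|^2,\qquad\mathcal I(k,s)=\frac2d\mathbb Ei_{k,s}.$$
For a fresh $x$, let $\nu$ be the conditional law of $x\cdot V$ given $(D_{k,s},x)$. By (14) and the chain rule,
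$$\partial_s\mathcal I=R,\qquad\mathcal I(k+1,s)-\mathcal I(k,s)=\frac2d\mathbb E[h(f*\nu)-h(f)].\tag{17}$$
The last expression is $O(1/n)$, by Lemma 2(ii) with $w'=0$. We shall also apply to log-likelihood ratios the elementary implication
$$\mathbb Ee^{-X}\le1\ \Longrightarrow\ \mathbb E|X|\le\mathbb EX+2.\tag{18}$$

**PROOF OF LEMMA 3.** (i) Put $w_l=x(l)\cdot(\theta-u)$ and $\ell_l(u)=f(\varepsilon'_l+w_l)/f(\varepsilon'_l)$. Then
$$-i_{k,s}=\ln\int\exp\Big\{-\frac{sd}2\|\theta-u\|^2-\sqrt{sd}\,\xi\cdot(\theta-u)\Big\}\prod_{l\le k}\ell_l(u)\,\pi(du).$$
The gradient in $\xi$ has squared norm at most $sdA$. Deleting observation $l$ changes $i_{k,s}$ by $\ln\langle\ell_l\rangle$, where the brackets denote the posterior mean without that observation. We have
$$(\ln\langle\ell\rangle)^2\le\big\langle(2+|\ln\ell|)^2(\sqrt\ell-1)^2\big\rangle.$$
If $\langle\ell\rangle\ge1$, this follows from $\ln v\le2(\sqrt v-1)$ and the convexity of $(\sqrt v-1)^2$. Otherwise it follows from $\ln\langle\ell\rangle\ge\langle\ln\ell\rangle$ and $|\ln v|\le(2+|\ln v|)|\sqrt v-1|$.

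Given $\theta$ and $u$, the variable $w_l$ is normal with variance at most $A$. Hence (11) gives $\mathbb E[(\ln\langle\ell_l\rangle)^2\mid\theta]=O(d/n)$. The Efron–Stein and Gaussian Poincaré inequalities prove (i).

(ii) Fix an integer $Q$. Take $a\in\{1,\frac12,\dots,\frac1Q\}$ and a grid of mesh $O(1/Q)$ for $(k/n,s)\in[0,1]\times[0,Q]$. Classify $\theta$ by the values $\mathbb E(i_{k,s}\mid\theta)/d$ at these points, rounded to multiples of $1/Q$. The values are nonnegative and have bounded means. By Markov's inequality, some class $E$ has mass at least $c_Q>0$.

Let $i^E_{k,s}$ be the information density for $\pi(\cdot\mid E)$. The difference $i_{k,s}-i^E_{k,s}$ is a log-likelihood ratio bounded above by $\ln(1/c_Q)$. By (18) and part (i), under the conditioned prior,
$$\mathbb E|i^E_{k,s}-\mathbb Ei^E_{k,s}|\le2d/Q+o(d)$$
on the grid. By (17) and (18), moving from any point to a neighboring larger grid point changes $i^E_{k,s}$ by at most $C_ad/Q+2$ in $L^1$. Now let $Q\to\infty$ sufficiently slowly. □

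**PROOF OF LEMMA 4.** Fix $a\in\{1,\frac12,\dots\}$.

*Step 1: concentration of the error.* Choose $b\to0$ so slowly that $\omega=bd\to\infty$ and $\mathbb E|i_{k,s}-\mathbb Ei_{k,s}|=o(\omega)$ uniformly for $k\le n$, $s\le T+1$. Put $\Delta=R(k,s)-R(k,s+b)$. By monotonicity,
$$\int_0^T\Delta\,ds\le Ab.\tag{19}$$

Passing from $s$ to $s+b$ amounts to observing $\sqrt\omega\theta+\xi'$ with new noise $\xi'$. Let $X$ be the log-likelihood ratio of the law of this observation given $D_{k,s}$, relative to the standard Gaussian law shifted by $\sqrt\omega\,\mathbb E(\theta\mid D_{k,s})$. Then
$$i_{k,s+b}-i_{k,s}=\frac\omega2\|V\|^2+\sqrt\omega\,V\cdot\xi'-X.$$
By (17), $\mathbb EX\le\omega\Delta/2$. Using (18), we obtain
$$\mathbb E\big|\|V\|^2-R(k,s)\big|\le2\Delta+o(1).\tag{20}$$
For $k=0$ this proves (13).

Let $\Sigma$ be the posterior covariance given $D_{k,s}$. Estimate the component of $\theta$ along its top eigenvector from the new observation alone, and keep the posterior mean in the other directions. This shows that $\mathbb E\|\Sigma\|_{\rm op}\le\Delta+1/\omega$. For a conditionally independent copy $V'$ of $V$, therefore,
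$$\mathbb E(V\cdot V')^2=\mathbb E\operatorname{tr}\Sigma^2\le A(\Delta+1/\omega).\tag{21}$$

*Step 2: the information in one observation.* We use the two-copy argument of Diaconis and Freedman (1984). With $R=R(k,s)$, the characteristic function of $\nu$ satisfies
$$\mathbb E|\hat\nu(u)-e^{-u^2R/2}|^2=\mathbb Ee^{-u^2\|V-V'\|^2/2}-2e^{-u^2R/2}\,\mathbb Ee^{-u^2\|V\|^2/2}+e^{-u^2R}.$$
By (20) and (21), this tends to zero along any sequence with $\Delta\to0$. Since $\mathbb E\int w^4\nu(dw)\le3A^2$, the quadratic Wasserstein distance from $\nu$ to $\mathcal N(0,R)$ then tends to zero in $L^2$. By Lemma 2(ii) and (17), the bounded quantity
$$e(k,s)=\big|n[\mathcal I(k+1,s)-\mathcal I(k,s)]-G_a(R(k,s))\big|$$
tends to zero as well. In view of (19), for every fixed $T$,
$$\sup_{k<n}\int_0^Te(k,s)\,ds\to0.\tag{22}$$

*Step 3: exchanging observations for precision.* Define $\Psi_a$ and $W_a$ as in Lemma 1, with $G_a$ in place of $G$ and $m=m_\pi$. Then
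$$W_a(s)=\min_{0\le\tau\le j(a)}\{\mathcal I(0,s+\tau)+\Psi_a(\tau)\}.$$
Consider a path $s_n=s$, $s_k=s_{k+1}+\tau_k/n$, with $0\le\tau_k\le j(a)$. By (17),
$$\mathcal I(n,s)-\mathcal I(0,s_0)=\sum_{k<n}\Big[\frac1nG_a(R(k,s_{k+1}))-\int_{s_{k+1}}^{s_k}R(k,u)\,du\Big]+\bar e(s),\tag{23}$$
where $|\bar e(s)|\le n^{-1}\sum_ke(k,s_{k+1})$.

First take $\tau_k=\tau$. The $k$th summand is at most
$$n^{-1}\{\Psi_a(\tau)+\tau[R(k,s_{k+1})-R(k,s_k)]\}.$$
By (22) and the monotonicity of $R$, it follows that $\mathcal I(n,s)\le\mathcal I(0,s+\tau)+\Psi_a(\tau)$, up to a term whose integral over any bounded interval of $s$ is $o(1)$, uniformly in $\tau$.

Next take $\tau_k=G_a'(R(k,s_{k+1}))$. The $k$th summand is now at least $\Psi_a(\tau_k)/n$. Convexity of $\Psi_a$ gives $\mathcal I(n,s)\ge W_a(s)-|\bar e(s)|$. Each $\tau_k$ is nondecreasing in $s_{k+1}$, so the maps $s\mapsto s_k$ do not decrease distances. Hence (22) again shows that the integral of $|\bar e|$ over any bounded interval is $o(1)$.

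The functions $\mathcal I(n,\cdot)$, $\mathcal I(0,\cdot)$ and $W_a$ are $A$-Lipschitz. Averaging the two bounds over short intervals gives $\mathcal I(n,s)=W_a(s)+o(1)$ for every fixed $s\ge0$. By Lemma 2(i),
$$\Big|\frac2dI(\theta;\mathcal U_n,z_s)-W(s)\Big|\le10G(a)+o(1).$$
Let $a\to0$, subtract the same relation at $s=0$, and apply Lemma 1. This proves (12). □

Theorems 1 and 2 use the same discretization. Fix $s,\eta\in(0,1)$ and an integer $A\ge2$. Choose $a$ with $G(a)\le s\eta/2$ for large $n$, an integer $T\ge s+j(a)$, and a small $\zeta\le s$ with $1/\zeta$ an integer. Let $\mathcal C$ be the finite set of curves with values in $\zeta\mathbb Z\cap[0,A]$ that equal $A$ on $(0,\zeta)$ and are constant on each $[l\zeta,(l+1)\zeta)$ and on $[T,\infty)$.

For a curve $m\le A-1$, let $m^\sharp$ be the smallest member of $\mathcal C$ with
$$m^\sharp(l\zeta)\ge m((l-1)\zeta+)+\zeta,\qquad1\le l\le T/\zeta.$$
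Then $\int_0^T(m^\sharp-m)_+\le3\zeta(A+T)$. For $\zeta$ small enough, (9) gives
$$\Gamma^s[m^\sharp]\le\Gamma^s[m]+\eta.\tag{24}$$

**PROOF OF THEOREM 1.** *Step 1: a crude estimator.* Apply (16) to an $M_0$-net of $\Theta$. By Assumption 3, for a large constant $M_0$ the resulting estimator has risk at most $2M_0^2+c_0/(4t)$ for every $t$. We may assume $c_0\le1$. Put
$$m^0(t)=2M_0^2+\frac{c_0}{2t},\qquad A_0=4M_0^2+2,\qquad s=\frac{\delta c_0}{2A_0}.$$
Fix $\eta$. By (9), there is $\gamma\in(0,1)$ such that $\Gamma^s[m+\gamma]\le\Gamma^s[m]+\eta$ for every bounded curve and large $n$.

*Step 2: procedures that work on pieces.* Cover $\Theta$ by $e^{H(M)}$ closed balls of integer radius $M$, to be chosen below. Use the discretization with $A=4M^2+1$. For one such ball $B$, project the given regression estimator onto $B$. For $v\in\eta\mathbb Z\cap[0,A]$, let $\Theta_{B,v}$ be the compact subset of $\Theta\cap B$ where the projected estimator has risk at most $v$.

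A *procedure* consists of a curve $m\in\mathcal C$ with $\Gamma^s[m]\le v+2\eta$, together with $B$-valued estimators at the precisions $l\zeta$, $1\le l\le T/\zeta$. It *covers* $\theta$ if their risks at $\theta$ are strictly below $m(l\zeta)$. The covered set is open.

Take any prior on $\Theta_{B,v}$, and let $\pi$ be its piece from Lemma 3(ii). By (15) and (24), $\Gamma^s[m_\pi^\sharp]\le v+2\eta$ for large $n$. In each interval $((l-1)\zeta,l\zeta)$ choose a precision at which the integrand of (13) is $o(1)$. The posterior means at these precisions, with the curve $m_\pi^\sharp$, form a procedure covering $\pi$-mass $1-o(1)$. It therefore covers mass at least $1/(2d)$ of the original prior.

Lemma 6 gives a random procedure that covers each point of $\Theta_{B,v}$ with probability at least $1/(4d)$. Draw $\lceil d^2\rceil$ independent copies for every nonempty $\Theta_{B,v}$.

Assign to each $\theta$ a ball containing it and the smallest admissible $v$, so that $v\le\mathcal R_n[\hat y;\theta]+\eta$. There is a deterministic curve $m^\theta\in\mathcal C$ such that one draw has this curve and covers $\theta$ with probability at least $1/(4d|\mathcal C|)$. Such a procedure is among the copies with probability $1-o(1)$.

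*Step 3: combining the procedures.* For $t<2s$ use the crude estimator. For $t\ge2s$, split $z_t$ by randomization into independent observations of precisions $t-s$ and $s$. Apply the crude estimator and all drawn procedures to the first part, using for the latter the largest grid precision not exceeding $t-s$. Select among the results with the second part.

The logarithm of the list size is $H(M)+o(d)$. The best member has mean squared error at most $\min\{m^\theta(t-s),m^0(t)\}+o(1)$. Since $m^0(2s)$ does not depend on $M$, (16) shows that for large $M$ condition (5) holds with
$$m_\theta(t)=\begin{cases}m^0(t)+\gamma,&t<2s,\\ \min\{m^\theta(t-s),m^0(t)\}+\gamma,&t\ge2s.\end{cases}\tag{25}$$

Let $r$ be stable for $m_\theta((1+\delta)\,\cdot)$. By (7) and (8), $r\le2M_0^2+1+\max(r,1)/2$, so $r\le A_0$. For $t\ge j(r)$ we therefore have $(1+\delta)t\ge t+2s$, and $r$ is stable for $m^\theta(s+\cdot)+\gamma$. Hence
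$$\Gamma_{(1+\delta)n}[m_\theta]\le\Gamma^s[m^\theta+\gamma]\le\mathcal R_n[\hat y;\theta]+4\eta.$$
Letting $\eta\to0$ sufficiently slowly completes the proof. □

**PROOF OF THEOREM 2.** The assumptions are unaffected by multiplying the sample size by a constant. It thus suffices to attain $\Gamma[m_\theta]+o(1)$ with $n+2\lfloor\delta n\rfloor$ observations, for each $\delta$.

*Step 1: localization.* Apply Lemma 5 with $\eta=1$ and $A=M^2$ to an $M$-net of $\Theta$. Its constant $\gamma$ does not depend on $M$, so Assumption 3 allows this for a large integer $M$. We obtain a net point $c$ within distance $2M$ of $\theta$, except with probability $e^{-\gamma d}$. The exceptional event contributes $o(1)$ to the risk, by the bound on the diameter.

Condition on $c$. Let $B$ be the closed ball of radius $2M$ about $c$, and now put $A=16M^2+1$. Fix $\eta$, take $\gamma=\gamma(\delta,\eta,c_0)\le1$ from Lemma 5, and use the discretization with $s=\gamma/(4A)$.

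*Step 2: estimators with side information.* Project the given sequence estimators onto $B$. For $m\in\mathcal C$, let $\Theta_m$ be the compact subset of $\Theta\cap B$ where their risks are at most $m(l\zeta)$ at all grid precisions. For large $n$, each $\theta\in\Theta\cap B$ belongs to $\Theta_m$ with $m=(\min\{m_\theta,A-1\})^\sharp$. By (24), this curve satisfies $\Gamma^s[m]\le\Gamma[m_\theta]+\eta$.

Every prior $\pi$ on $\Theta_m$ has $m_\pi\le m$. By (15), on the piece from Lemma 3(ii) the posterior mean based on $(\mathcal U_n,z_s)$ has average risk at most $\Gamma^s[m]+\eta$. By Markov's inequality, its risk is below $\Gamma^s[m]+2\eta$ on an open set of original prior mass at least $\eta/((A+2)d)$.

Apply Lemma 6 and draw $\lceil d^2\rceil$ independent copies for each $m$. For each $\theta$, with probability $1-o(1)$ one of the drawn $B$-valued estimators, say $\tilde\theta(\mathcal U_n,z_s)$, has risk at most $\Gamma[m_\theta]+3\eta$.

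*Step 3: removing the side information.* Given $\mathcal U_n$, let $E$ be the set of values of $z_s$ at which the loss of $\tilde\theta$ exceeds its conditional mean by at most $\eta$. Markov's inequality gives $P_\theta(E)\ge\eta/(A+1)$. By the Cauchy–Schwarz inequality, the law of $z_s$ with mean $c$ satisfies
$$P_c(E)\ge P_\theta(E)^2e^{-sd\|\theta-c\|^2}\ge\Big(\frac\eta{A+1}\Big)^2e^{-sAd}.$$
Simulate $\lceil e^{2sAd}\rceil$ independent observations from $P_c$. With probability $1-o(1)$, one of them falls in $E$.

Evaluate every drawn estimator at $\mathcal U_n$ and at every simulated observation. The resulting list has at most $e^{\gamma d}$ points. Its best member has mean squared error at most $\Gamma[m_\theta]+4\eta+o(1)$. Selection by Lemma 5, with the remaining observations, adds at most $3A\eta+o(1)$. Since $A$ does not depend on $\eta$, we may let $\eta\to0$ slowly. □

**PROOF OF COROLLARY 1.** The first assertion follows from the two theorems. For the second, let $\delta$ be small and put $n'=\lceil(1+\delta)n\rceil$. Theorem 1 gives curves satisfying (5), bounded by $m^0+1$ as in (25), with
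$$\sup_\theta\Gamma_{(1+3\delta)n}[m_\theta]\le\mathcal R^*_{n'}+o(1).$$
By regular variation there is $\kappa=\kappa(\delta)>1$, tending to $1$ as $\delta\to0$, such that $(1-\delta)\kappa j(\kappa u)\ge(1+3\delta)j(u)$ on every bounded interval of $u$ for large $n$.

Fix $\theta_0\in\Theta$ and put $\theta'=\theta_0+(\theta-\theta_0)/\sqrt\kappa\in\Theta$. Rescaling the data shows that the curves $\tilde m_\theta(t)=\kappa m_{\theta'}(\kappa t)$ also satisfy (5). Let $r$ be stable for $\tilde m_\theta$ at sample size $(1-\delta)n$. Then $r=O(1)$ by (7) and (8). A change of variables shows that $r/\kappa$ is stable for $m_{\theta'}$ when $j(u)$ is replaced by $(1-\delta)\kappa j(\kappa u)$.

Stability persists when this function is decreased: its inverse decreases, and on the added initial interval of integration the curve is at least $r/\kappa$. Thus
$$r_{(1-\delta)n}\le\kappa\mathcal R^*_{n'}+o(1).$$
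Up to $o(1)$, both $r_n$ and $\mathcal R_n^*$ lie between $\mathcal R^*_{n'}$ and $r_{(1-\delta)n}$. Since $\mathcal R^*_{n'}=O(1)$, letting $\delta\to0$ finishes the proof. □

**PROOF OF THEOREM 3.** In the normalized units put $K=d/\Lambda$ and $\lambda=L^pK^{-q}$. Then $K\to\infty$ and $\lambda\asymp1$. Equation (6) reads $\int_0^{r^*}j^q=\lambda$. By (7) and Hölder's inequality, $r^*\asymp1$. With $t_k=1/(K\theta_k^2)$ for the nonzero coordinates, the constraint defining $\Theta_p$ is
$$\sum_k\theta_k^2t_k^q\le\lambda.\tag{26}$$

*Upper bound.* For $\ln N\le v\le N$, the set $\Theta_p$ is covered by $e^v$ balls of radius $C_pL(v^{-1}\ln(1+N/v))^{1/p-1/2}$ [Schütt (1984); Edmunds and Triebel (1996)]. Taking $v$ to be a small multiple of $d$ verifies Assumption 3.

Fix $t,\eta>0$ and write $\mu_k=\sqrt{td}\,\theta_k$. Keep the observed coordinate $k\le N$ if $|\mu_k+\xi_k|>(1+2\eta)\sqrt\Lambda$, and otherwise estimate it by zero.

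Only $O(K)$ coordinates have $|\mu_k|>\eta\sqrt\Lambda$. When kept, they contribute $O(K/d)=o(1)$ to the risk. If $|\mu_k|>(1+3\eta)\sqrt\Lambda$ and the coordinate is discarded, then $\mu_k^2\le C_\eta\xi_k^2$, so these errors also contribute $o(1)$. Kept coordinates with $|\mu_k|\le\eta\sqrt\Lambda$ contribute at most
$$\frac N{td}\,\mathbb E\big[\xi_1^2\mathbf 1\{|\xi_1|>(1+\eta)\sqrt\Lambda\}\big]=o(1).$$
Hence the risk is at most $m_\theta(t/(1+3\eta)^2)+o(1)$, where $m_\theta(t)=\sum_k\theta_k^2\mathbf 1\{t_k\ge t\}$.

Let $r$ be stable for $m_\theta$, and put $\tau=j(r)$. The weight $qt^{q-1}$ decreases to zero, so it is a positive mixture of indicators of intervals $[\tau,T]$. By (26), (8) and (4),
$$\lambda\ge\tau^qm_\theta(\tau)+\int_\tau^\infty qt^{q-1}m_\theta(t)\,dt\ge\tau^qr+\int_\tau^\infty qt^{q-1}g(t)\,dt=\int_0^rj^q.$$
For $m_\theta(\kappa\,\cdot)$ the same argument gives $\int_0^rj^q\le\kappa^{-q}\lambda$. Take $\kappa=(1-\delta)/(1+3\eta)^2$, apply Theorem 2, and let $\delta,\eta\to0$. By (7), $\mathcal R_n^*\le r^*+o(1)$.

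*Lower bound.* Put $r=r^*-\eta$. Fix $s>0$ so small that $\int_0^r(j+s)^q\le\lambda$ for large $n$, and fix an integer $Q$. For $l=1,\dots,Q$, let $\tau_l=j(lr/Q)+s$ and take $\lfloor rK\tau_l/Q\rfloor$ groups of $\lfloor N/d\rfloor$ coordinates. The groups are disjoint and use $o(N)$ coordinates in total.

In each group of level $l$, set one uniformly chosen coordinate equal to $(K\tau_l)^{-1/2}$ and the others to zero. The resulting prior $\pi$ satisfies (26) and $\|\theta\|^2\le r$. It is uniform on an orbit of a group of coordinate permutations. Thus $\mathbb E(i_{k,s}\mid\theta)$ is constant, and $\pi$ is homogeneous by Lemma 3(i).

If $t/\tau_l$ stays below a constant less than one, the standardized signal $\sqrt{\Lambda t/\tau_l}$ is below a fixed fraction of $\sqrt{2\ln(N/d)}$. The observation at the nonzero coordinate is then exceeded by a diverging number of others in its group. Its posterior probability tends to zero, so the Bayes risk of the group is $(K\tau_l)^{-1}(1-o(1))$. Consequently the curve
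$$m^*(t)=\operatorname{Leb}\{u\in(0,r):j(u)+s>t\}$$
satisfies $\int_0^T(m^*-m_\pi)_+\le Tr/Q+o(1)$ for each $T$. Since $m^*(s+t)=\min\{r,g(t)\}$, we have $\Gamma^s[m^*]\ge r$. For large $Q$ and $n$, (9) gives
$$\Gamma^s[m_\pi]\ge r^*-2\eta.\tag{27}$$
Now apply (15) and let $\eta\to0$. □

**PROOF OF THEOREM 4.** Here $d=n$ and $\lambda=1$. For Gaussian errors of normalized variance $\sigma^2+a$, with $a>0$ fixed, we have $j(u)=1/(\sigma^2+a+u)$ and Theorem 3 applies. Adding artificial noise, solving (6), and letting $a\to0$ proves the upper bound.

For the lower bound we let unused coordinates imitate this extra noise. The construction resembles the geometric power allocation in sparse superposition codes [Joseph and Barron (2014)]. Put
$$B=\lfloor\sqrt{N/n}\rfloor,\qquad l_0=\lceil\ln B\rceil,\qquad K'=\lceil2n/\ln B\rceil,\qquad a_l=a2^{-l}.$$
For $l\le l_0$, let $\vartheta_l$ consist of $K'$ groups of $B$ coordinates. In each group one uniformly chosen coordinate equals $\sqrt{a_l/K'}$. Add a last block of $4n$ independent $\mathcal N(0,4a_{l_0}/n)$ coordinates.

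These independent blocks use $o(N)$ coordinates. With probability $1-o(1)$, the sum of the $p$th powers of their absolute entries is at most $Ca^{p/2}L^p$. On other coordinates put the prior $\pi$ from (27), built for error variance $\sigma^2+a$ and the remaining budget $(1-Ca^{p/2})L^p$. Denote this main part by $\theta$. It is bounded, so its Bayes risk is at most $\mathcal R_n^*(\Theta_p)+o(1)$.

With probability $1-o(1)$, the $n\times4n$ design of the last block has smallest singular value at least $\sqrt n/2$. Given such a design, the block adds Gaussian noise with covariance at least $a_{l_0}I_n$. Replacing it by $\mathcal N(0,a_{l_0}I_n)$ noise therefore raises the Bayes risk by at most $o(1)$.

Let $\mathcal X=(X_1,\dots,X_{l_0})$ be the designs of the sparse blocks, and let $D$ consist of the responses and the design of $\theta$. Since $\|\vartheta_l\|^2=a_l$, the data $D$ form a regression sample with Gaussian errors of variance exactly $\sigma^2+a$. Call their error vector $w$. Use the chain rule, revealing the earlier blocks and averaging over the later ones. This gives
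$$I(\theta;\mathcal X\mid D)\le I(\mathcal X;w)\le\sum_{l\le l_0}I\big(X_l;\,X_l\vartheta_l+\sqrt{a_l}\,\xi\big),$$
where $\xi\sim\mathcal N(0,I_n)$.

Each term is at most the logarithm of the second moment of the corresponding likelihood ratio. By Mehler's formula, this moment is $\mathbb E(1-U/2)^{-n}$, where $U=\vartheta_l\cdot\vartheta_l'/a_l$ for an independent copy $\vartheta_l'$. Here $K'U$ is binomial with parameters $(K',1/B)$. Since $(1-U/2)^{-1}\le e^U$ and $e^{n/K'}\le\sqrt B$,
$$\mathbb E(1-U/2)^{-n}\le\big(1+B^{-1}e^{n/K'}\big)^{K'}\le\exp(K'/\sqrt B).$$
Thus $I(\theta;\mathcal X\mid D)\le l_0K'/\sqrt B=o(n)$. By (12) and (14),
$$s\Gamma^s[m_\pi]-o(1)\le\frac2nI(\theta;z_s\mid D)\le\frac2nI(\theta;\mathcal X\mid D)+s\operatorname{mmse}(\theta\mid D,\mathcal X).$$
Therefore $\mathcal R_n^*(\Theta_p)\ge\Gamma^s[m_\pi]-o(1)$. Use (27), and let $\eta\to0$ and then $a\to0$. □

## APPENDIX

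**PROOF OF LEMMA 2.** (i) Add independent $\mathcal N(0,u)$ noise to $\varepsilon$. By de Bruijn's identity, the information about $Z$ in the sum of this noisy error and $\sqrt rZ$ is $\frac12\int_u^{u+r}J$. Data processing and lower semicontinuity, as $u\downarrow0$, give
$$I(Z;\varepsilon+\sqrt rZ)=\frac d{2n}G(r).$$
This is finite for large $n$, so almost every shift of the law of $\varepsilon$ is absolutely continuous. Hence $\varepsilon$ has a density.

For a standard Gaussian vector $\xi$, the logarithmic Sobolev inequality implies $I(\xi;Y)\le\frac12\mathbb E\|\nabla_\xi\ln p(Y\mid\xi)\|^2$. Represent $Z_2$ as $\xi_1\xi_2+\xi_3\xi_4$. Then $I(Z_2;\varepsilon')\le2aJ(a)$, and the chain rule gives
$$\frac{2n}dI(\varepsilon'-\varepsilon;\varepsilon')\le4aj(a)+G(a)\le5G(a).$$
Let $Y$ and $Y'$ be the original and smoothed response vectors. Conditionally on the design and $z_s$,
$$I(\theta;Y\mid Y')\le I(Y'-Y;\theta,Y')=nI(\varepsilon'-\varepsilon;\varepsilon').$$
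This proves the first bound. The same argument for the single observation $\varepsilon+\sqrt rZ$ bounds $|G_a-G|$.

(ii) Put $w_u=uw+(1-u)w'$. Let $\psi$ be minus the logarithmic derivative of the density of $\varepsilon'+w_u$. Then $|\psi|\le a^{-1/2}$ and $\mathbb E\psi^2(\varepsilon'+w_u)\le I_f$. With $\phi(v)=\mathbb E\psi(\varepsilon'+v)$,
$$\frac d{du}h(\varepsilon'+w_u)=\mathbb E[\phi(w_u)(w-w')],\qquad\mathbb E\phi(w_u)=0.$$
Put $F(v)=\|\psi\sqrt{f(\cdot-v)}\|_2$. By (11), $F$ is Lipschitz with constant $\sqrt{I_f/(4a)}$. Also $\mathbb EF^2(w_u)\le I_f$, so $F(v)\le C_a\sqrt{I_f}(1+|v|+\mathbb E|w_u|)$. The Cauchy–Schwarz inequality gives
$$|\phi(v)-\phi(v')|\le\tfrac12\sqrt{I_f}\,|v-v'|\,(F(v)+F(v')).$$
Averaging over $v'$ distributed as $w_u$ yields $|\phi(v)|\le C_aI_f(1+v^2+\mathbb Ew_u^2)$. Apply Cauchy–Schwarz to the derivative and integrate over $u\in[0,1]$. □

**PROOF OF LEMMA 5.** We use a pivot of Fieller's type. Attach independent standard normal variables $x_0,x_0'$ to each observation. Divide the sample into $Q$ groups of size $n_0=\lceil C_1n/d\rceil$. Since $c_0d\le n$, we have $Q\ge\delta d/(3C_1)$ for large $C_1$ and $n$.

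Let $c$ range over the list, $e$ over the normalized differences of its members, and $r$ over a grid of mesh $A/n^2$ in $[3A,4A]$. Let $\psi_r$ be minus the logarithmic derivative of the density of $\varepsilon+\sqrt rZ$, and put $\phi_r(v)=\mathbb E\psi_r(v+\sqrt AZ)$. Within each group form
$$U=y-c\cdot x+\sqrt A(x_0+x_0'),\qquad S=\sum(e\cdot x)\phi_r(U),\qquad S_0=A^{-1/2}\sum x_0\phi_r(U).$$
Call a point $\theta'$ *compatible* if, for every $(c,e,r)$, the fraction of groups with $S>e\cdot(\theta'-c)\,S_0$ lies in $[1/4,3/4]$.

Put $b=e\cdot(\theta-c)$. The Gaussian variable $e\cdot x-bx_0/\sqrt A$ is independent of $U$. Also $\phi_r(U)\ne0$ almost surely, since $\phi_r$ is analytic and not identically zero. Thus the signs of $S-bS_0$ in the different groups are independent fair coins. By Hoeffding's inequality and $\ln n=o(d)$, the point $\theta$ is compatible except with probability $e^{-2\gamma d}$, provided $\gamma$ is a small multiple of $\delta/C_1$.

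Now take $c=c^*$, and first suppose that $r=3A+\|\theta-c\|^2$. Jensen's inequality and Gaussian integration by parts give
$$\mathbb E\phi_r'(U)=J(r),\qquad\mathbb E\phi_r^2(U)\le J(r),\qquad A\,\mathbb E\phi_r'(U)^2\le J(r).$$
The inequality $\|Z\chi(Z)\|_{L^2}\le\|\chi(Z)\|_{L^2}+2\|\chi'(Z)\|_{L^2}$ then gives $\mathbb Ex_0^2\phi_r^2(U)\le9J(r)$. Consequently,
$$\mathbb ES_0=n_0J(r),\qquad\operatorname{Var}S_0\le9n_0J(r)/A,\qquad\mathbb E(S-bS_0)^2\le2n_0J(r).$$
By Assumption 2, $An_0J(r)\ge C_1c_0/4$. For $C_1=C_1(\eta,c_0)$ large, Chebyshev's inequality shows that
$$S_0\ge n_0J(r)/2,\qquad|S-bS_0|<\eta\sqrt A\,n_0J(r)/4\tag{28}$$
with probability at least $0.95$.

For the nearest grid value of $r$, the probability is at least $0.9$. Indeed, the first event depends only on the pairs $(x_0,U)$, and the second on the variables $U$ and on independent Gaussian variables of variance at most $2$. Changing $\|\theta-c\|^2$ by at most $A/n^2$ changes the law of these pairs in one group by $o(1)$ in total variation.

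By Hoeffding's inequality, after decreasing $\gamma$ if necessary, (28) holds in more than three quarters of the groups for every $e$, except with probability $e^{-2\gamma d}$. Every compatible $\theta'$ then satisfies $|e\cdot(\theta'-\theta)|\le\eta\sqrt A/2$ for all $e$.

Choose a compatible $\theta'$ and let $\hat c$ be the nearest member of the list; if there is no compatible point, take any member. Outside the two exceptional events,
$$\|\hat c-\theta\|^2-\|c^*-\theta\|^2\le2(\theta'-\theta)\cdot(\hat c-c^*)\le\eta\sqrt A\,\big(\|\hat c-\theta\|+\|c^*-\theta\|\big).$$
This proves the lemma. □
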